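# A Short Termination Proof for Learning Control Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Ravanbakhsh and Sankaranarayanan for learning control Lyapunov functions (CLFs). Their learner searches a polytope of coefficients in $(-\Delta,\Delta)^r$ and always proposes the center of the maximum volume inscribed ellipsoid. For $0<\delta<\Delta$, it stops within $\lceil r\log(\Delta/\delta)/\log(9/8)\rceil$ iterations. It has then either found a CLF or shown that the polytope contains no ball of radius $\delta$ whose points are all compatible with the demonstrator. The original argument quotes its hard step, a volume inequality of Tarasov, Khachiyan and Erlikh. We prove that step using one explicit ellipsoid and two completed squares, with no case distinction and no optimality conditions. The theorem covers the exact verifier and, for polynomial control affine systems with polynomial basis functions, its semidefinite relaxation.

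## 1 Introduction

We revisit the scheme of Ravanbakhsh and Sankaranarayanan [1] for inferring a CLF from counterexamples and demonstrations. A *learner* proposes a function, a *verifier* looks for a state where the proposal fails, and a *demonstrator* supplies a control input for that state. Each round adds linear constraints on the unknown coefficients.

The main result of [1] (Theorems 5 and 6 there, and Theorem 8 for the relaxed verifier) concerns the learner that proposes the center of the maximum volume ellipsoid (MVE) inside the remaining candidates. For a fixed coefficient range and robustness margin, the number of rounds is at most linear in the number of coefficients. Failure rules out any robustly compatible solution inside the search region.

The difficulty is to show that each round multiplies the volume of the MVE by at most $8/9$. For this, [1] cites [2,3]. That line of work, including the recent sharp bound [4], builds an intermediate ellipsoid between the old and the new MVE. The volume gained by this ellipsoid can be arbitrarily small, so a further argument from maximality has to be combined with it.

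In this article, we modify the intermediate ellipsoid so that its gain is uniform. Lemma 1 holds for any two ellipsoids such that the center of one is not interior to the other, and it does not mention maximality. The theorem then follows from one comparison of volumes. Section 6 identifies the ingredients that come from earlier work.

### 1.1 Illustrative Example: Two Ellipses

Let $F$ be the unit disc. Let $E$ be the axis-parallel ellipse with center $(1,0)$ and semiaxes $t$ and $1/t$. Both have area $\pi$. Our construction places in their convex hull an ellipse with center $(1/2,0)$ and squared semiaxes

$$
t+\frac{(t-1)^2+3}{16}=\frac{9t}{8}+\frac{(t-2)^2}{16}
\qquad\text{and}\qquad
\frac1t+\frac{(1/t-1)^2}{16}.
$$

Its area is at least $\pi\sqrt{9/8}$ for every $t>0$. Hence $E$ cannot be the MVE of a convex set that also contains $F$. The general proof is essentially this computation.

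## 2 Background

Consider a plant $\dot x=f(x,u)$ with states in $X\subseteq\mathbb R^n$, where $0\in X$. The inputs lie in a nonempty polyhedron $U=\{u\in\mathbb R^m : Hu\ge b\}$.

**Definition 1 (CLF).** A smooth function $V$ with $V(0)=0$ is a *control Lyapunov function* if every $x\in X\setminus\{0\}$ satisfies

$$
V(x)>0\qquad\text{and}\qquad(\exists u\in U)\ \ \nabla V(x)\cdot f(x,u)<0. \tag{1}
$$

As in [1], radial unboundedness is left to the choice of basis functions and is not tested by the procedure.

We search among the functions $V_c=\sum_{k=1}^r c_kg_k$, where the $g_k$ are smooth and $c$ lies in a compact convex polytope $C\subset(-\Delta,\Delta)^r$. We assume $g_k(0)=0$ for all $k$. Otherwise, following [1], we first use the equation $V_c(0)=0$ to eliminate a coefficient, and work in the remaining coordinates.

Let $B$ be the closed Euclidean unit ball of $\mathbb R^r$, and let $\gamma=\operatorname{Vol}(B)$. An *ellipsoid* is a set $a+MB$ with $M$ invertible. Its center is $a$, its volume is $\gamma|\det M|$, and

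$$
\max_{y\in a+MB}v^{T}y=v^{T}a+\|M^{T}v\|. \tag{2}
$$

By compactness, a compact convex set with nonempty interior contains an ellipsoid of maximum volume.

## 3 Formal Learning Framework

We describe the framework of [1] in a form that covers both of its verifiers. A verifier rejects a candidate by returning a *witness* $z$. Each witness determines a state $\pi(z)\in X$ and functions $P_z(c)$ and $L_{z,u}(c)$, for $u\in U$, that are linear in $c$. We need two properties.

- **(V1)** If the verifier accepts $c$, then $V_c$ is a CLF.
- **(V2)** Otherwise, it returns a witness $z$ such that either $P_z(c)\le0$, or $L_{z,u}(c)\ge0$ for all $u\in U$.

For the *exact verifier*, the witnesses are the states $x\ne0$, and

$$
\pi(x)=x,\qquad P_x(c)=V_c(x),\qquad L_{x,u}(c)=\nabla V_c(x)\cdot f(x,u).
$$

Here (V1) and (V2) just say that the verifier decides (1). Section 5 checks both properties for the relaxed verifier.

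The demonstrator is an arbitrary map $\mathcal D:X\to U$.

**Definition 2 (Compatibility).** A vector $c\in C$ is *compatible* with $\mathcal D$ if every witness $z$ satisfies

$$
P_z(c)>0\qquad\text{and}\qquad L_{z,\mathcal D(\pi(z))}(c)<0. \tag{3}
$$

It is *$\delta$-robustly compatible* if all points of $c+\delta B$ belong to $C$ and are compatible.

The restriction to $C$ is implicit in the proofs of [1]. Some such restriction is necessary, because (3) is invariant under positive scaling of $c$.

The procedure maintains sets $C_j$, starting from $C_0=C$. Let $E_j$ be an MVE of the closure $\overline{C_j}$, and let $w_j=\operatorname{Vol}(E_j)$. If $\overline{C_j}$ has empty interior, put $w_j=0$. The procedure **fails** as soon as $w_j<\gamma\delta^r$. Until then, iteration $j=1,2,\dots$ has three steps.

1. **Propose.** Let $c_j$ be the center of $E_{j-1}$.
2. **Verify.** If the verifier accepts $c_j$, return $V_{c_j}$. Otherwise, receive a witness $z_j$.
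3. **Update.** Query $u_j=\mathcal D(\pi(z_j))$ and set
$$
C_j=C_{j-1}\cap\{c : P_{z_j}(c)>0,\ L_{z_j,u_j}(c)<0\}.
$$

## 4 Learner

We first prove a lemma about two ellipsoids, and then apply it to consecutive MVEs.

### 4.1 A Larger Ellipsoid

**Lemma 1.** *Let a closed convex set $K\subseteq\mathbb R^r$ contain ellipsoids $E$ and $F$. Suppose that the center of $E$ is not in the interior of $F$. Then $K$ contains an ellipsoid $G$ with*

$$
\operatorname{Vol}(G)^2\ \ge\ \tfrac98\operatorname{Vol}(E)\operatorname{Vol}(F).
$$

*Proof.* The statement is affinely invariant. We may therefore take $F=B$ and, after a rotation, $E=a+AB$ with $A=\operatorname{diag}(\alpha_1,\dots,\alpha_r)$ and $\alpha_1\ge\dots\ge\alpha_r>0$. The hypothesis says that $\|a\|\ge1$. Define

$$
Q=A+\frac{(A-I)^2+3aa^{T}}{16},\qquad G=\frac a2+Q^{1/2}B. \tag{4}
$$

*Containment.* Let $\{y : v^{T}y\le p\}$ be a half-space containing $K$, and put $q=p-v^{T}a$. Applying (2) to $F$ and $E$ gives $\|v\|\le p$ and $\|Av\|\le q$. By Cauchy–Schwarz,

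$$
\begin{aligned}
16\,v^{T}Qv&=\|v\|^2+14\,v^{T}Av+\|Av\|^2+3(v^{T}a)^2\\
&\le p^2+14pq+q^2+3(p-q)^2\;=\;4(p+q)^2 .
\end{aligned}
$$

By (2), the maximum of $v^{T}y$ over $G$ is thus at most $\frac{p-q}2+\frac{p+q}2=p$. Since $K$ is the intersection of the half-spaces containing it, $G\subseteq K$.

*Volume.* The matrix $S=A^{-1/2}(Q-A)A^{-1/2}$ is positive semidefinite, so $\det(I+S)\ge1+\operatorname{tr}S$. Using $\alpha_i\le\alpha_1$ and $\|a\|\ge1$, we get

$$
16\operatorname{tr}S=\sum_{i=1}^r\frac{(\alpha_i-1)^2+3a_i^2}{\alpha_i}
\ \ge\ \frac{(\alpha_1-1)^2+3}{\alpha_1}
=2+\frac{(\alpha_1-2)^2}{\alpha_1}\ \ge\ 2 .
$$

Therefore $\det Q=\det A\,\det(I+S)\ge\frac98\det A$. Multiplying by $\gamma^2$ gives the claim. ∎

### 4.2 Termination

**Theorem 1** (Ravanbakhsh and Sankaranarayanan [1])**.** *Let $0<\delta<\Delta$, and let the verifier satisfy (V1) and (V2). For every demonstrator, the procedure stops after at most*

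$$
N=\left\lceil\frac{r(\log\Delta-\log\delta)}{\log(9/8)}\right\rceil
$$

*iterations. If it returns a function, that function is a CLF. If it fails, no $c\in C$ is $\delta$-robustly compatible with the demonstrator.*

*Proof.* The sets $C_j$ are convex and nested. Suppose that $c_j$ is rejected. Then $c_j\notin C_j$, by (V2) and because $u_j\in U$.

A convex set has the same interior as its closure. So if $w_j>0$, the interior of $E_j$ lies in $C_j$ and misses $c_j$, the center of $E_{j-1}$. Apply Lemma 1 with $K=\overline{C_{j-1}}$, $E=E_{j-1}$ and $F=E_j$. No ellipsoid in $K$ has volume above $w_{j-1}$, so $w_{j-1}^2\ge\frac98w_{j-1}w_j$. Hence

$$
w_j\le\tfrac89\,w_{j-1},
$$

and this also holds when $w_j=0$.

If an ellipsoid $a+MB$ lies in $(-\Delta,\Delta)^r$, then by (2) each row of $M$ has norm less than $\Delta$. Hadamard's determinant inequality gives $w_0<\gamma\Delta^r$, and so

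$$
w_j<(8/9)^j\,\gamma\Delta^r. \tag{5}
$$

For $j=N$, the right side is at most $\gamma\delta^r$. Thus there is no iteration $N+1$.

A returned function is a CLF by (V1). Finally, no update removes a compatible vector. If $c$ is $\delta$-robustly compatible, every $C_j$ therefore contains $c+\delta B$. Then $w_j\ge\gamma\delta^r$ throughout, and the procedure cannot fail. ∎

The bound is printed in [1] without rounding. Rounding up is needed, since the quotient can be less than one in a run that performs an iteration.

### 4.3 Stopping by Polytope Volume

A second stopping rule, $\operatorname{Vol}(C_j)<(2\delta)^r$, is also considered in [1, Theorem 3], with an $O(r^2)$ bound for fixed $\Delta/\delta$. Estimate (5) gives $O(r\log r)$.

**Corollary 1.** *Under the assumptions of Theorem 1, the procedure with this stopping rule performs at most $\lceil r\log(2r\Delta/\delta)/\log(9/8)\rceil$ iterations.*

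*Proof.* We claim that $\operatorname{Vol}(C_j)\le(2r)^rw_j$. This is a weak form of John's theorem [6], and we prove it directly. It is clear if $w_j=0$. Otherwise, choose affine coordinates in which $E_j=B$. Let $\rho e\in\overline{C_j}$, with $\|e\|=1$ and $\rho\ge0$. For $0\le t<1$, convexity shows that the affine map

$$
y\mapsto(1-t)y+t\,\frac{1+e^{T}y}{2}\,\rho e
$$

sends $B$ into $\overline{C_j}$. Its determinant $(1-t)^{r-1}(1-t+t\rho/2)$ is therefore at most $1$. Differentiating at $t=0$ gives $\rho\le2r$, which proves the claim.

Estimate (5) does not depend on the stopping rule. Together with $\gamma\le2^r$, it gives $\operatorname{Vol}(C_j)<(8/9)^j(4r\Delta)^r$. The right side is at most $(2\delta)^r$ at the stated value of $j$. ∎

*Remark 1.* We do not reproduce the explicit expression that accompanies the $O(r^2)$ bound in [1]. It is derived from $\operatorname{Vol}(C_j)\le(1-1/r)\operatorname{Vol}(C_{j-1})$, which is not valid for all central cuts. The MVE of a triangle is centered at the centroid, and a cut through that point parallel to a side can retain $5/9$ of the area. For fixed $\Delta/\delta$ and large $r$, Corollary 1 gives the smaller bound.

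## 5 Verifier

It remains to check (V1) and (V2) for the relaxed verifier. In this section, $f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x)$, and all $f_i$ and $g_k$ are polynomial.

### 5.1 SDP Relaxation

Let $\lambda$ have one entry for each row of $H$. Choose $D\ge1$ so that $2D$ bounds the degrees of all $g_k$ and $\nabla g_k\cdot f_i$. Let $\mu(x,\lambda)$ list the monomials of degree at most $D$, starting with $1$, and put $Z(x,\lambda)=\mu\mu^{T}$.

Fix an expression for each $g_k$ and each $\nabla g_k\cdot f_i$ as a linear function of $Z(x,\lambda)$. This extends $V_c$ and $\nabla V_c\cdot f_i$ to functions $V_c[Z]$ and $F_{c,i}[Z]$ of an arbitrary symmetric matrix $Z$, bilinear in $(c,Z)$. Let $\pi(Z)$ and $\lambda[Z]$ collect the entries of the first row of $Z$ in the positions of $x$ and $\lambda$.

The verifier examines two systems in a matrix $Z\succeq0$ with $Z_{11}=1$:

$$
\begin{aligned}
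\text{(A)}\quad&V_c[Z]\le0,\ \text{ and all entries of $Z$ involving $\lambda$ vanish};\\
\text{(B)}\quad&\lambda[Z]\ge0,\qquad H^{T}\lambda[Z]=(F_{c,i}[Z])_{i=1}^m,\qquad F_{c,0}[Z]+b^{T}\lambda[Z]\ge0 .
\end{aligned}
$$

Moment or support constraints may be added to either system, provided they keep its solutions of the form $Z(x,\lambda)$ with $x\in X$. The verifier accepts $c$ if neither system has a solution of trace greater than $1$. Otherwise it returns such a solution.

*Remark 2.* The cone constraint is written $Z\succeq Z(0,0)$ in [1]. We use the standard moment normalization above, because $Z(x,\lambda)-Z(0,0)$ is indefinite whenever $(x,\lambda)\ne0$.

### 5.2 Matrices as Counterexamples

The witnesses are now the matrices that the verifier can return. As in [1], we take $\pi(Z)$ to lie in $X$, so that the demonstrator can be queried. Define

$$
P_Z(c)=V_c[Z],\qquad L_{Z,u}(c)=F_{c,0}[Z]+\sum_{i=1}^m u_iF_{c,i}[Z].
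$$

**Theorem 2.** *For polynomial control affine dynamics and polynomial basis functions, the relaxed verifier satisfies (V1) and (V2). Hence Theorem 1 holds for it, with compatibility taken over matrix witnesses.*

*Proof.* For (V1), suppose that $V_c$ violates (1) at some $x\ne0$. If $V_c(x)\le0$, then $Z(x,0)$ solves (A). Otherwise, the feasible linear program

$$
\min\Big\{\sum_{i=1}^m u_i\,\nabla V_c(x)\cdot f_i(x)\ :\ Hu\ge b\Big\}
$$

has value at least $-\nabla V_c(x)\cdot f_0(x)$. By linear programming duality, there is a $\lambda$ for which $Z(x,\lambda)$ solves (B). In both cases the trace is at least $1+\|x\|^2>1$, so $c$ is rejected.

For (V2), a solution of (A) has $P_Z(c)\le0$. A solution of (B) satisfies, for every $u\in U$,

$$
L_{Z,u}(c)=F_{c,0}[Z]+\lambda[Z]^{T}Hu\ \ge\ F_{c,0}[Z]+\lambda[Z]^{T}b\ \ge\ 0 .
$$

This proves both properties. ∎

Requiring (3) on a larger family of matrices can only shrink the compatible set. The conclusion on failure therefore holds for every such family as well.

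## 6 Related Work

**Inscribed Ellipsoids.** The method of inscribed ellipsoids and the factor $8/9$ are due to Tarasov, Khachiyan and Erlikh [2]. Khachiyan [3] gave a proof of the factor $0.844\ldots$ and conjectured the optimal value $\sqrt e/2$. Our description of these two papers follows [4]. Zhou, Zou and Liu [4] proved the conjecture using two successive intermediate ellipsoids, a trace constraint from maximality, and estimates for fractional matrix powers. Zhou [5] found the optimal factor in each dimension using John's contact decomposition. These sharper factors improve the constant in Theorem 1, at the cost of longer proofs.

**Origin of the Construction.** The matrix in (4) is $Q=\frac34Q_1+\frac14Q_2$, where

$$
Q_1=A+\tfrac14aa^{T},\qquad Q_2=\tfrac14(I+A)^2 .
$$

Both ingredients are known. The first defines the intermediate ellipsoid of [2,3], and our half-space computation adapts the proof of its containment in [4, Section 6.2]. The second is the arithmetic mean familiar from proofs that the MVE is unique.

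Separately, they give

$$
\frac{\det Q_1}{\det A}\ge1+\frac1{4\alpha_1},\qquad
\frac{\det Q_2}{\det A}\ge\frac{(1+\alpha_1)^2}{4\alpha_1}.
$$

Neither right side stays away from $1$. One can reach $9/8$ by proving both containments and both estimates, and then separating $\alpha_1\le2$ from $\alpha_1\ge2$. We regard that argument as classical and claim no credit for it. Our contribution is the single ellipsoid (4), which needs one containment check and one estimate valid for all shapes.

**Learning Lyapunov Functions.** The learning loop, robust compatibility, the duality-based relaxation, and the passage from volume decay to termination all come from [1]. We have reproved the parts we need. The separating hyperplane lemma of [1] is not among them, since Lemma 1 only requires that the rejected candidate be excluded.

## 7 Discussion

**Approximate Centers.** Since Lemma 1 does not assume maximality, it also applies to inexact solvers. Suppose that $c_j$ is the center of any ellipsoid in $\overline{C_{j-1}}$ of volume at least $\eta w_{j-1}$, where $0<\eta\le1$. If $c_j$ is rejected, the lemma gives $w_{j-1}^2\ge\frac98\eta\,w_{j-1}w_j$, that is,

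$$
w_j\le\frac{8}{9\eta}\,w_{j-1}.
$$

This is a contraction for every $\eta>8/9$. For comparison, [4, Section 7.2] reports that Wada and Fujisaki use the factor $8/(9\eta^2)$ in this setting.

**Other Specifications.** The iteration bound uses only that the $C_j$ are nested convex subsets of $C$ and that each rejected center is removed. It thus applies to any certificate whose observations impose linear constraints excluding the current candidate. This includes the barrier, reach-while-stay and funnel certificates of [1].

## 8 Conclusion

We have proved the convergence theorem of [1] with its original constant, for both the exact and the relaxed verifier. The geometric inequality on which it rests follows from the single ellipsoid (4), by completing one square for containment and another for volume.
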